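# Optimal N-output Mechanisms Break Symmetry for Odd N: A Parity Law under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

An N-output mechanism reports a number $x\in[-1,1]$ under Local Differential Privacy (LDP) by sending one of $N$ values whose expectation is $x$. Because the task is invariant under $x\mapsto -x$, these values are customarily placed symmetrically about zero. We ask whether this choice preserves the optimal worst-case variance. For all sufficiently small $\epsilon$, it does **if and only if $N$ is even**. For every odd $N\ge3$ and every $\epsilon\le\frac12\ln3$, a symmetric design gains nothing from its last output, whereas an asymmetric design does.

We also determine the optimal variance for every $N$ up to an additive $O(\epsilon)$ term, and solve the case $N=3$ exactly for $\epsilon\le\ln(1+\sqrt2)$. The optimal three-output mechanism has one negative and two positive outputs until $\epsilon\approx0.86$, where the optimum jumps to a symmetric mechanism.

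## 1 Introduction

LDP [1] lets a server estimate statistics from reports that each client has randomized. For the mean of bounded numbers, each client sends an unbiased report and the server averages the reports. Accuracy is governed by the variance of a report, and communication by the number of values it can take.

Duchi's mechanism [2] uses two values $\pm C$, and the Three-output mechanism [3] uses three values $0,\pm A$. Baek and Chung [4] introduced the design problem for an arbitrary number $N$ of outputs, with the convention $a_{-i}=-a_i$. For odd $N$, this convention forces an output at zero.

The usual justification for symmetry is to mix a mechanism with its mirror image. Here that operation can double the number of outputs. We therefore ask: *can an optimal N-output mechanism always be given a symmetric output set?*

It cannot. At $\epsilon=0.5$, no symmetric three-output mechanism improves on Duchi's variance $16.671$. The outputs $\{-4.08,\ 3.49,\ 4.84\}$ achieve $16.336$, which is half of the improvement available with unlimited outputs.

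We prove three results.

- **Odd N.** For $\epsilon\le\frac12\ln3\approx0.549$ and every odd $N\ge3$, no optimal mechanism has a symmetric output set (Theorem 4).
- **Even N.** As $\epsilon\to0$, the non-convex design problem reduces to a concave maximization in $N-1$ variables. For even $N$ and small $\epsilon$, a symmetric mechanism is exactly optimal (Theorem 6).
- **Three outputs.** We find the global optimum on a range that contains the transition from asymmetric to symmetric designs (Theorem 7).

## 2 Related Work

### 2.1 Mechanisms with few outputs

The Three-output mechanism [3] reduces to Duchi's mechanism for $\epsilon<\ln2$, and the analytical design in [4] also selects two outputs there. Our results show that a third output helps throughout this range. Chaudhuri, Guo and Rabbat [5] optimize output values and probabilities numerically on an input grid. The revised version [6] of [4] certifies numerical solutions when the output set is unrestricted. With a limit of $N$ outputs, it uses a nonlinear solver that does not guarantee the global optimum.

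### 2.2 Optimality and symmetry

The closest exact result is due to Park, Yoon and Lee [7]. For unlimited outputs and $\epsilon\le0.712$, they prove that the optimal variance is $V_\infty=\tau^{-1}\coth\tau-1$, where $\tau=\tanh(\epsilon/2)$. The two-sided mechanisms below are finite-output counterparts of their dithered sign mechanisms.

Symmetrization underlies the optimality proof for PrivUnit [8], and Amorino and Gloter [9] study symmetry for Fisher-information efficiency. Neither work concerns unbiased reports with a prescribed number of values.

Our reduction uses two established ideas. Two-level probabilities appear in staircase mechanisms [10], the Piecewise Mechanism [11] and unbiased label randomizers [12]. Splitting a mechanism according to an input-independent phase is a form of systematic sampling [13], related to the decompositions in [14].

## 3 Preliminaries

### 3.1 Local Differential Privacy

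**Definition 1.** Let $\Omega\subset\mathbb R$ be finite, and let $p_a(x)$ be the probability of reporting $a\in\Omega$ on input $x\in[-1,1]$. These probabilities satisfy $\epsilon$-LDP if $p_a(x)\le e^\epsilon p_a(x')$ for all $a,x,x'$.

Throughout, $\epsilon>0$ and
$$K=e^\epsilon,\qquad \tau=\frac{K-1}{K+1},\qquad C=\frac1\tau,\qquad q=\frac{1+\tau}2,\qquad \bar q=\frac{1-\tau}2 .$$

### 3.2 Unbiased reports

A *mechanism* $\mathcal M$ is an $\epsilon$-LDP family whose report $Y$ satisfies $\mathbb E[Y|x]=x$ for all $x$. Its cost is $J(\mathcal M)=\sup_x\operatorname{Var}[Y|x]$. We assume no shared randomness and no particular form for $p_a$.

If $c$ is the largest output, then $c-x=\mathbb E[c-Y|x]$ varies by a factor of at most $K$. Hence $c\ge C$, and likewise the smallest output $a$ satisfies $a\le-C$. With only two outputs, $\operatorname{Var}[Y|0]=-ac\ge C^2$. Duchi's mechanism has cost $C^2$.

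## 4 Symmetry of N-output Mechanisms

### 4.1 Problem definition

Let $V_N$ be the infimum of $J$ over mechanisms with at most $N$ outputs. Let $V_N^{\rm sym}$ be the infimum when the outputs must lie in a set $\Omega=-\Omega$ with $|\Omega|\le N$. Every design in [4] with $N$ outputs has cost at least $V_N^{\rm sym}$. Our question is when $V_N^{\rm sym}=V_N$.

### 4.2 Problem formulation

**Two-sided mechanisms.** Write $\langle h\rangle=\frac12\int_{-1}^1h(z)\,dz$. Let $\mathcal P_N$ consist of the pairs $(L,U)$ of nondecreasing step functions on $[-1,1]$ that satisfy $\langle L\rangle=\langle U\rangle=0$ and have at most $N$ steps in total.

Given a threshold $t\in[-1,1]$, the client privately draws $z$ uniformly from $[-1,1]$. It reports $C+U(z)$ with probability $q$ if $z<t$, and with probability $\bar q$ if $z\ge t$. Otherwise it reports $-C+L(z)$. This is $\epsilon$-LDP and uses at most $N$ outputs.

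Put $m=(U+L)/2$, $\eta=(U-L)/2$ and $\chi_t(z)=\operatorname{sgn}(t-z)$. The report has mean $x(t)=t+\tau\langle\eta\chi_t\rangle$ and variance $C^2+v_\tau(t)$, where
$$v_\tau(t)=\langle m^2+\eta^2\rangle+2\langle m(1+\tau\eta)\chi_t\rangle-x(t)^2. \tag{1}$$
Since $x(t)$ is continuous and $x(\pm1)=\pm1$, every input has a threshold that makes the report unbiased. The resulting mechanism has cost at most $C^2+\Phi_\tau(L,U)$, where $\Phi_\tau=\max_t v_\tau(t)$.

At high privacy, this form loses nothing and requires no additional outputs.

**Lemma 1.** *Let $\epsilon\le\frac12\ln3$, and let $\mathcal M$ have at most $N$ outputs and $J(\mathcal M)<C^2$. Then some $(L,U)\in\mathcal P_N$ satisfies $C+\eta>0$ and*
$$C^2+\Phi_\tau(L,U)\le J(\mathcal M).$$
*If the outputs of $\mathcal M$ lie in a symmetric set of size at most $N$, those of $(L,U)$ can be taken in a symmetric set of size at most $2\lfloor N/2\rfloor$.*

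*Proof.* See Appendix A.1. ∎

**Lemma 2.** *For $\epsilon\le\frac12\ln3$ and $N\ge2$, we have $V_N=C^2+\min_{\mathcal P_N}\Phi_\tau$, and the minimum is attained.*

*Proof.* See Appendix A.2. ∎

### 4.3 Odd N

**Lemma 3.** *For $\epsilon\le\frac12\ln3$ and $N\ge2$, we have $V_{N+1}<V_N$.*

*Proof.* See Appendix A.3. ∎

**Theorem 4.** *For $\epsilon\le\frac12\ln3$ and every odd $N\ge3$,*
$$V_N<V_{N-1}\le V_{N-1}^{\rm sym}=V_N^{\rm sym}.$$

*Proof.* The strict inequality is Lemma 3. For the equality, consider a mechanism admissible for $V_N^{\rm sym}$. If its cost is below $C^2$, Lemma 1 gives a symmetric output set of size at most $N-1$ at no greater cost. Otherwise Duchi's mechanism does so. ∎

### 4.4 Even N

**The limiting problem.** Formula (1) remains meaningful at $\tau=0$. Put $n=N-1$ and define
$$W(y,y')=y+y'-\tfrac23(y^3+y'^3)-yy'(y+y'),\qquad T(y)=\tfrac{\sqrt2}{3}(1-y^2)_+^{3/2},$$
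$$\omega_N=\max_{y\in[0,1/\sqrt2]^n}\Big[T(y_1)+T(y_n)+\sum_{j=1}^{n-1}W(y_j,y_{j+1})\Big],\qquad G_N=\frac{16}{27\,\omega_N^2}. \tag{2}$$
The objective in (2) is concave. The first values are $G_2=2/3$, $G_3=1/3$ and $G_4\approx0.1486$.

**Zigzag pairs.** From the maximizer of (2), form the gaps
$$\Delta_0=\sqrt{(1-y_1^2)/2},\qquad \Delta_j=y_j+y_{j+1}\quad(0<j<n),\qquad \Delta_n=\sqrt{(1-y_n^2)/2}.$$
Rescale all $y_j$ and $\Delta_j$ by a common factor so that $\sum_j\Delta_j=2$, and set $m_j=-1+\sum_{i<j}\Delta_i$. On the points of $[-1,1]$ nearest to $m_j$, put $m=m_j$ and $\eta=\pm(-1)^jy_j$.

The two choices of the overall sign give the two *zigzag pairs* $(L,U)=(m-\eta,m+\eta)$. In each, $L$ and $U$ jump alternately.

**Lemma 5.** *For $N\ge3$, the maximizer of (2) is unique and satisfies $y_j=y_{n+1-j}$. The minimizers of $\Phi_0$ on $\mathcal P_N$ are exactly the two zigzag pairs, and the minimum is $G_N-\frac23$. Moreover,*
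$$\frac{5}{3(N-0.41)^2}\le G_N\le\frac{5}{3(N-0.87)^2}.$$

*Proof.* See Appendix A.4. ∎

Mirroring a mechanism replaces $(m(z),\eta(z))$ by $(-m(-z),\eta(-z))$. It fixes each zigzag pair when $N$ is even and exchanges the two when $N$ is odd.

**Theorem 6.** *For $\epsilon\le\frac12\ln3$ and every $N\ge2$,*
$$\big|V_N-(C^2-\tfrac23+G_N)\big|\le2\epsilon,\qquad \big|V_N^{\rm sym}-(C^2-\tfrac23+G_{2\lfloor N/2\rfloor})\big|\le2\epsilon .$$
*For every even $N$, there is $\epsilon_N>0$ such that $V_N^{\rm sym}=V_N$ for all $\epsilon<\epsilon_N$.*

*Proof.* See Appendix A.5. ∎

## 5 The Optimal Three-output Mechanism

In this section $K\le1+\sqrt2$, that is, $\epsilon\le0.881\ldots$. We specify two mechanisms by probability vectors. Each vector is used at the input equal to its mean, with linear interpolation between these inputs. Interpolation preserves LDP and unbiasedness.

**Asymmetric mechanism.** For $d_1,d_2\in(0,2]$, let $\theta=d_2/(d_1+d_2)$. On the outputs $(-C,\ C-d_1,\ C+d_2)$, use
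$$(q,\ \bar q\theta,\ \bar q(1-\theta)),\qquad (q-\tau\theta,\ q\theta,\ \bar q(1-\theta)),\qquad (\bar q,\ q\theta,\ q(1-\theta)).$$
The first and last vectors have means $-1$ and $1$. The variances on the two pieces are
$$C^2+\bar qd_1d_2-d_1(1+x)-x^2\qquad\text{and}\qquad C^2+qd_1d_2-d_2(1-x)-x^2 .$$
The best parameters therefore give cost at most $C^2-\gamma_a$, where
$$\gamma_a=\max_{0\le d_1,d_2\le2}\ \min\Big\{d_1-\frac{d_1^2}4-\bar qd_1d_2,\ \ d_2-\frac{d_2^2}4-qd_1d_2\Big\}. \tag{3}$$
On the segment $d_1+d_2=4/3$, the two expressions sum to $8/9-d_1d_2/2\ge2/3$. They are equal somewhere on this segment, so $\gamma_a\ge1/3$.

**Symmetric mechanism.** Let $\rho_*>0$ solve $(K-1)(\rho_*+\tau^2\rho_*^2)=1$, and put
$$\gamma_s=1-\rho_*,\qquad \mu=\tau\rho_*,\qquad A=C+\mu,\qquad \nu=\mu/A.$$
Then $(K-1)A\mu=1$ and $(K+1)\mu+\nu=1$. On the outputs $(-A,0,A)$, use $(\mu,\ K\nu,\ 1-\mu-K\nu)$, $(\mu,\ \nu,\ K\mu)$ and their reversals. LDP holds because $\nu\le\mu$.

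The variance is $C^2-\gamma_s-x^2$ for $|x|\le1-1/A$. Since $A>2$, it then increases with $|x|$ and reaches $C^2-\gamma_s$ at $|x|=1$.

**Theorem 7.** *For $\epsilon\le\ln(1+\sqrt2)$,*
$$V_3=C^2-\max\{\gamma_a,\gamma_s\},\qquad V_3^{\rm sym}=C^2-\max\{0,\gamma_s\}.$$
*In this range, $\gamma_a=\gamma_s$ at a unique point $\epsilon_c$, and $V_3<V_3^{\rm sym}$ exactly when $\epsilon<\epsilon_c$.*

*Proof.* See Appendix A.6. ∎

**Analysis.** Evaluating the formulas gives $\epsilon_c\approx0.86$ and the values in Table 1.

*Table 1: Optimal worst-case variance.*

| $\epsilon$ | Duchi's [2], Three-output [3] | $V_3^{\rm sym}$ | $V_3$ | $V_\infty$ [7] |
|---|---|---|---|---|
| 0.25 | 64.668 | 64.668 | 64.334 | 64.001 |
| 0.5 | 16.671 | 16.671 | 16.336 | 16.003 |
| $\ln2$ | 9.000 | 8.908 | 8.664 | 8.331 |

## 6 Conclusion

At high privacy, an output at zero is useless, so a symmetric design with odd $N$ wastes one output. In the limit $\epsilon\to0$, the optimal design alternates between raising its negative output and raising its positive output. This pattern is mirror-symmetric precisely when $N$ is even.

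Our range for odd $N$ is explicit and independent of $N$. For even $N$, we have not shown that $\epsilon_N$ can be chosen independently of $N$. We also leave open the behavior at larger privacy budgets and for the other $r$-norm objectives of [4].

## A Deferred Proofs

### A.1 Proof for Lemma 1

Write $V=J(\mathcal M)$ and discard unused outputs. We replace $\mathcal M$ by a mixture of randomized responses and then delete the inefficient components.

**Windows.** Let
$$\mu_a=\inf_xp_a(x)>0,\qquad \beta=\frac{1-\sum_a\mu_a}{K-1},\qquad \ell=\frac{\sum_a\mu_a}{\beta}.$$
Here $\beta>0$ because the report depends on $x$. Let $Q:[0,\ell)\to\Omega$ be the nondecreasing function that equals $a$ on an interval of length $\mu_a/\beta$. On input $x$, the report is distributed as $Q(u)$, where $u$ has density $\beta(1+(K-1)\psi_x(u))$ for some $0\le\psi_x\le1$ with $\int\psi_x=1$.

For $0\le t\le\ell-1$, let $R_t$ be the law obtained by replacing $\psi_x$ with $\mathbf 1_{[t,t+1)}$. Its mean is continuous and nondecreasing in $t$. The two extreme windows minimize and maximize $\int\psi Q$ among all such $\psi$. Hence there are $t_-<t_+$ for which the means are $-1$ and $1$.

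Suppose $R_t$ has mean $x\in[-1,1]$, and let $a',a''$ be the extreme values of $Q$ on its window. Pointwise,
$$(\psi_x-\mathbf 1_{[t,t+1)})(Q-a')(Q-a'')\ge0.$$
The constant and linear terms in $Q$ integrate to zero. Thus $R_t$ has variance at most $V$ for every $t\in[t_-,t_+]$.

**Phases.** Let $s$ be the fractional part of $u$, and let $k(s)$ count the points $s,s+1,\dots$ in $[0,\ell)$. Every window contains exactly one of these points. The *phase* $s$ therefore has density $\beta(K+k(s)-1)$, independently of $t$.

Given $s$, the report is drawn from the list $Q(s),\dots,Q(s+k-1)$. The entry in the window has probability $K/(K+k-1)$, and each other entry has probability $1/(K+k-1)$. Let $r(s)\ge0$ be half the difference between the conditional means under $t_+$ and $t_-$. Then $\mathbb E\,r=1$.

Call $s$ *good* if $k(s)=2$, $r(s)>0$ and $Q(s)<0<Q(s+1)$. We claim that every other phase satisfies
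$$\mathbb E_t[(Y-x)^2\mid s]\ge C^2(2r(s)-1)\qquad\text{for all } t \text{ and all } |x|\le1. \tag{4}$$
This is clear if $r=0$. Otherwise let $2h$ be the range of the list. There are two cases.

1. If $k\ge3$, then $r\le(K-1)h/(K+k-1)$. The two extreme entries alone contribute at least
$$\frac{2h^2}{K+k-1}\ge\frac{2(K+2)}{(K-1)^2}\,r^2\ge C^2r^2\ge C^2(2r-1).$$
The middle inequality is the hypothesis $K^2\le3$.

2. If $k=2$, the entries are $c\pm h$ with $|c|\ge h$, and $r=\tau h$. Put $d=|c-x|\ge h-1$. The left side of (4) minus the right side is at least
$$(h-C)^2+d(d-2\tau h).$$
We have $\tau<0.3$ and $C>3.7$. For $h\ge5/2$, both terms are nonnegative. For $h<5/2$, their sum is at least $(C-h)^2-\tau^2h^2>0$.

**Deletion.** If almost no phase were good, averaging (4) would give $V\ge C^2$. So good phases have positive probability.

The left side of (4) is nonnegative, so (4) also holds with $V$ in place of $C^2$. For $t\in[t_-,t_+]$, take $x$ to be the mean of $R_t$. Since $\mathbb E(2r-1)=1$,
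$$\mathbb E_t[(Y-x)^2;\ \text{good}]\le V\,\mathbb E[2r-1;\ \text{good}].$$
Put $\bar r=\mathbb E[r\mid\text{good}]>0$. Conditioned on a good phase, the variance is at most $V(2\bar r-1)\le V\bar r^2$. The conditional means at $t_\pm$ differ by $2\bar r$. Apply the increasing affine map that sends them to $\pm1$. All variances are now at most $V$.

The conditioned phase is uniform on a finite union of intervals, which we identify in order with $[-1,1]$. The upper entry is favored exactly when $s<t$, and every good phase switches between $t_-$ and $t_+$. The endpoint means force the lower and upper entries to average $-C$ and $C$.

We have obtained a pair $(L,U)$ with $C+\eta>0$ and $C^2+\Phi_\tau\le V$. Its steps correspond to distinct nonzero outputs of $\mathcal M$.

**Symmetric output sets.** First replace $p_a(x)$ by $(p_a(x)+p_{-a}(-x))/2$. This does not increase $J$, and it gives $Q(\ell-u)=-Q(u)$ almost everywhere. Choose $t_+=\ell-1-t_-$. The reflection $u\mapsto\ell-u$ then preserves goodness, so the affine map is a pure scaling. The new outputs lie in a scaled copy of $\Omega\setminus\{0\}$. ∎

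### A.2 Proof for Lemma 2

The pair $(0,0)$ has $\Phi_\tau=0$, so Lemma 1 gives the formula with an infimum. Averaging (1) at $t=\pm1$ shows that
$$\Phi_\tau\le0\quad\Longrightarrow\quad\langle m^2+\eta^2\rangle\le1. \tag{5}$$

Take any sequence of pairs with $\Phi_{\tau_i}\le0$ and $\tau_i\to\tau$. By (5), monotonicity and Helly's selection theorem, a subsequence converges almost everywhere and in $L^1$ to a pair in $\mathcal P_N$.

The quadratic integrand $m^2+\eta^2+2\tau_i m\eta\chi_t$ in (1) is nonnegative, and the other terms converge. By Fatou's lemma, the limit satisfies $\Phi_\tau\le\liminf\Phi_{\tau_i}$. Taking $\tau_i=\tau$ proves attainment. ∎

### A.3 Proof for Lemma 3

The asymmetric construction in Section 5 gives $V_3\le C^2-1/3<V_2$. For $N\ge3$, Lemmas 1 and 2 therefore provide a minimizer with $1+\tau\eta>0$ and at least one jump, say at $b$.

Away from jumps,
$$v_\tau'(t)=2(1+\tau\eta(t))(m(t)-x(t)).$$
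A maximum at $b$ would require $m(b-)\ge x(b)\ge m(b+)$, which is impossible. Hence $v_\tau(b)<\Phi_\tau$.

Take one of $L,U$ that jumps at $b$, and replace it on $(b-\delta,b+\delta)$ by its average there. This adds one step. For thresholds outside that interval, the mean of the report is unchanged and its second moment strictly decreases. For thresholds inside it, $v_\tau$ changes by $O(\delta)$ and stays below the old maximum. So $\Phi_\tau$ strictly decreases for small $\delta$. ∎

### A.4 Proof for Lemma 5

**An auxiliary problem.** Consider nonnegative $y_1,\dots,y_n$ and $\Delta_0,\dots,\Delta_n$ with $\Delta_j\le y_j+y_{j+1}$ for $0<j<n$. Define
$$H=\tfrac23\Delta_0^3+\Delta_0y_1^2+\tfrac23\Delta_n^3+\Delta_ny_n^2+\sum_{j=1}^{n-1}\Big[\tfrac16\Delta_j^3+\tfrac12\Delta_j(y_j^2+y_{j+1}^2)\Big].$$
We maximize $\sum_j\Delta_j-H$. The maximum exists: if $y_j>\sqrt2$, replacing it by $\sqrt2$ and its adjacent gaps by zero does not decrease the objective.

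Optimizing $\Delta_0$ and $\Delta_n$ gives $T(y_1)$ and $T(y_n)$. Each inner gap contributes at most $\Delta_j-\frac5{12}\Delta_j^3\le\omega_*:=4/(3\sqrt5)$. Testing $y_j\equiv1/\sqrt5$ shows that the maximum lies between
$$(N-2)\omega_*+2T(1/\sqrt5)>(N-0.87)\omega_*\quad\text{and}\quad(N-2)\omega_*+2T(0)<(N-0.41)\omega_*. \tag{6}$$
These bounds differ by less than $\omega_*$, so all inner gaps are positive at a maximizer.

When $\Delta_j=y_j+y_{j+1}$, the contribution of this gap is $W(y_j,y_{j+1})$, and
$$\partial_yW(y,y')=1-2y^2-2yy'-y'^2. \tag{7}$$

Suppose instead that $\Delta_j<y_j+y_{j+1}$ at a maximizer. Then $\Delta_j^2=2-y_j^2-y_{j+1}^2$. The larger variable $y$ satisfies $2-2y^2\le\Delta_j^2<4y^2$, so $y^2>1/3$.

Decrease $y$, and decrease its other adjacent gap equally if that gap's constraint is tight. By (7), the objective grows at rate at least $\Delta_jy-(1-2y^2)_+$. This is positive when $y^2\ge1/2$. Otherwise $\Delta_j>1$, and the rate exceeds $1/\sqrt3-1/3$. Both cases contradict maximality, so all constraints are tight.

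Formula (7) now gives $y_j\le1/\sqrt2$ for all $j$, then $y_j>0$, and then $y_j<1/\sqrt2$. On this open box, $T$ is concave and
$$-\nabla^2W=\begin{pmatrix}4y+2y'&2y+2y'\\2y+2y'&2y+4y'\end{pmatrix}\succ0. \tag{8}$$
The maximum is therefore $\omega_N$, and the maximizer is unique. Uniqueness gives $y_j=y_{n+1-j}$, and (6) gives the bounds on $G_N$.

**Tight pairs.** We temporarily drop the constraints $\langle L\rangle=\langle U\rangle=0$, keeping formula (1). A minimizer of $\Phi_0$ still exists by the argument of A.2.

Put $D=\Phi_0-v_0\ge0$. Then $D'=2(t-m)$ and $\Phi_0=\frac12(D(1)+D(-1))+\langle m^2+\eta^2\rangle-1$. Integrating $tD'(t)$ by parts gives
$$\Phi_0+\tfrac23=\langle D+(t-m)^2+\eta^2\rangle. \tag{9}$$

Call a pair *tight* if its jumps divide $[-1,1]$ into $n$ segments and, on each closed segment, $D$ vanishes at the value $m_j$ that $m$ takes there. Then $D=(t-m)^2$, and the jumps occur at the midpoints between consecutive $m_j$.

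Only one of $L,U$ jumps at each midpoint. Hence $\Delta_j:=m_{j+1}-m_j=|\eta_{j+1}-\eta_j|\le y_j+y_{j+1}$, where $y_j=|\eta_j|$. With $\Delta_0=1+m_1$ and $\Delta_n=1-m_n$, the right side of (9) equals $H/2$.

By homogeneity, $2\lambda-\lambda^3H\le\omega_N$ for every $\lambda>0$. Optimizing $\lambda$ gives $H/2\ge G_N$. Equality requires a multiple of the auxiliary maximizer, whose tight constraints force the signs of $\eta_j$ to alternate. Thus equality holds exactly for the zigzag pairs. These are tight, because $v_0+(t-m)^2$ is constant for them.

**Every minimizer is a zigzag pair.** A pair without jumps has $\Phi_0\ge v_0(0)\ge0$ and is not a minimizer. The averaging argument of A.3 then shows that every minimizer has exactly $N$ steps and that $D$ does not vanish at a jump.

Fix the $N$ step values of a minimizer and vary its $N-2$ jump positions. For each $t$, the function $v_0(t)$ is affine in these positions $b$, apart from positive multiples of $|t-b|$. So the minimizers with these step values form a compact convex set. Take an extreme point.

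On each segment $D$ is strictly convex and nonnegative, so it has at most one zero there. Near each zero, a small displacement of the jumps shifts $v_0$ by a constant that is linear in the displacement.

If there were at most $N-2$ zeros, some nonzero displacement would make all these shifts equal. Both signs of the displacement are allowed, so optimality forces the common shift to vanish. This contradicts extremality. There are therefore $N-1$ segments, each containing a zero.

An interior zero lies at $m_j$. A zero at $1$ requires $m_n\ge1$. Suppose $m_n>1$, and let $b$ be the last jump. Average the function that jumps there over $(b-\delta,1)$. This lowers $v_0$ on $[-1,b-\delta]$ and at $1$, while $v_0$ remains increasing on $(b-\delta,1)$ for small $\delta$. That contradicts optimality. The endpoint $-1$ is treated in the same way.

Every extreme point is therefore tight, and hence is a zigzag pair. The two zigzag pairs have opposite nonzero values of $\eta_1$, so only one has the prescribed step values. The convex set is thus a single point.

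Finally, a zigzag pair has $\langle m\rangle=0$ because $m$ is odd. It has $\langle\eta\rangle=0$ because subtracting a nonzero mean from $\eta$ would lower $\Phi_0$. Both zigzag pairs therefore belong to $\mathcal P_N$. ∎

### A.5 Proof for Theorem 6

**The expansions.** If $\langle m^2+\eta^2\rangle\le1$, then (1) gives $|\Phi_\tau-\Phi_0|\le3\tau+\tau^2\le2\epsilon$. By (5), this applies to the minimizers of both functionals. Lemmas 2 and 5 give the first expansion; the case $N=2$ is immediate. For even $N$, the zigzag pairs have symmetric output sets, which gives the second expansion. For odd $N$, it follows from Theorem 4.

**Exact symmetry.** We use the following form of the sensitivity theorem [15]. Consider a finite-dimensional program that is smooth in its variables and a parameter $\tau$. Suppose that a Karush–Kuhn–Tucker (KKT) point at $\tau=0$ satisfies three conditions:

1. The gradients of the active constraints are linearly independent.
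2. The multipliers of the active inequalities are positive.
3. The Hessian of the Lagrangian is positive definite on the tangent space of the active constraints.

Then a fixed neighborhood of that point contains exactly one KKT point for every small $\tau$.

Let $N\ge4$ be even. Near a zigzag pair, use the step values and jump positions as variables. For small $\tau$, the maximum of $v_\tau$ on segment $j$ is the interior vertex of a concave parabola. Its value $F_j$ is smooth in the variables and in $\tau$. Locally, our problem is to minimize $\varphi$ subject to $F_j\le\varphi$ and $\langle m\rangle=\langle\eta\rangle=0$.

At $\tau=0$, change coordinates to $m_1,\dots,m_n$, $\eta_1$ and the slacks $\kappa_j=\varphi-F_j$. This is a local diffeomorphism. Indeed, the jumps are at $\frac12(m_j+m_{j+1})+(\kappa_{j+1}-\kappa_j)/(2\Delta_j)$, and the computation behind (9) gives
$$\varphi+\tfrac23=\langle2(t-m)^2+\kappa+\eta^2\rangle,$$
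where $\kappa$ equals $\kappa_j$ on segment $j$. We check the three conditions.

1. On $\kappa=0$, we have $\langle m\rangle=(\Delta_0^2-\Delta_n^2)/4$. This has nonzero derivative in $m_1$ and does not depend on $\eta_1$, whereas $\partial\langle\eta\rangle/\partial\eta_1=1$.

2. The zigzag pair is optimal without the two equalities, so their multipliers vanish. The remaining multipliers are $\partial\varphi/\partial\kappa_j$. A neighboring segment with amplitude $y'$ and gap $\Delta=y_j+y'$ contributes $\Delta/4+(y'^2-y_j^2)/(4\Delta)=y'/2>0$. An end contributes $\Delta_0/2$ or $\Delta_n/2$, also positive.

3. On $\kappa=0$, the objective is $H/2-2/3$. The variables $(y,\Delta_0,\Delta_n)$, restricted by $\sum_j\Delta_j=2$, are affine coordinates. The inner terms of $H$ have positive definite Hessians by (8). So do the end terms, because $2\Delta_0^2>y_1^2$ and $2\Delta_n^2>y_n^2$.

Now suppose that minimizers not fixed by mirroring exist along a sequence $\tau_i\to0$. By A.2, the first expansion and Lemma 5, a subsequence converges to a zigzag pair. The limit uses all $N$ steps, so the step values and jump positions also converge.

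Mirroring fixes the limit. For large $i$, a minimizer and its mirror image are thus two distinct KKT points in the neighborhood above, a contradiction. Hence, for small $\epsilon$, every minimizing pair satisfies $U(z)=-L(-z)$ and has a symmetric output set. ∎

### A.6 Proof for Theorem 7

Section 5 gives the upper bounds. For the lower bounds, take a mechanism with gain $g=C^2-J>0$. It has three outputs $a<b<c$, and by reflection we may assume $b\ge0$. Write $v(x)=\operatorname{Var}[Y|x]$.

**Constraints.** The functions
$$P_a=v+(x-b)(x-c),\qquad P_b=(x-a)(c-x)-v,\qquad P_c=v+(x-a)(x-b)$$
are positive constant multiples of $p_a,p_b,p_c$. Each therefore varies by a factor of at most $K$. Since $P_c(0)\ge0$, $a\le-C$ and $v(0)<C^2$, we have $b<C$. Put
$$a=-C-s_1,\quad c=C+s_2,\quad u=C-b,\quad w=C+b,\quad \rho_1=ws_1,\quad\rho_2=us_2,$$
where $s_1,s_2\ge0$. Let $\rho=(\rho_1+\rho_2)/2$ and $v_\pm=v(\pm1)-C^2+1$.

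The inequalities $P_a(-1)\le KP_a(1)$ and $P_c(1)\le KP_c(-1)$ read $qv_+-\bar qv_-\ge\tau\rho_2$ and $qv_--\bar qv_+\ge\tau\rho_1$. Consequently,
$$v_-\ge q\rho_1+\bar q\rho_2,\qquad v_+\ge\bar q\rho_1+q\rho_2,\qquad g\le1-\rho. \tag{10}$$

Let $f(d)=1-(1-d/2)_+^2$. Apply $P_c(x)\ge P_c(1)/K$ at $x=\max\{-1,(a+b)/2\}$ and use (10). This gives
$$g\le f(u+s_1)-q\rho_1-\bar q\rho_2. \tag{11}$$

By (10), also $P_b(-1)\le s_1s_2+qus_1+\bar qws_2$ and $P_b(1)\le s_1s_2+\bar qus_1+qws_2$. Since $P_b(x)\le KP_b(\pm1)$, for every $\alpha\in[\bar q,q]$ and $|x|\le1$,
$$g\le(K-1)s_1s_2+(K\alpha u-C)s_1+(K(1-\alpha)w-C)s_2-x(s_2-s_1)+x^2. \tag{12}$$

**Case 1: $Kqu>C$.** Our range of $K$ gives $C\ge K$, so $qu>1$. Set $x=0$ in (12). The linear coefficients of $\rho_1$ and $\rho_2$ are
$$\frac{K\alpha u-C}{w}\qquad\text{and}\qquad\frac{K(1-\alpha)w-C}{u}.$$
At $\alpha=1/2$, the first is at most the second. At $\alpha=q$, the first is positive and the second equals $(1-qu)/u<0$. Choose $\alpha$ to make them equal. Their common value is $(Kuw-2C^2)/(u^2+w^2)$, so
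$$g\le\frac{(K-1)\rho^2}{C^2-b^2}+\Big(K-2-\frac{2(K-1)b^2}{C^2+b^2}\Big)\rho\le(K-1)\tau^2\rho^2+(K-2)\rho. \tag{13}$$
The last step uses $\rho<1<uw=C^2-b^2$.

The final quadratic is convex, vanishes at $0$, and equals $\gamma_s$ at $\rho_*$. If $\rho<\rho_*$, then $g>0$ and (13) imply $g\le\gamma_s$. If $\rho\ge\rho_*$, then (10) implies the same bound.

For a symmetric output set, $b=0$ and $s_1=s_2$. In that situation (13) follows directly from (12) with $\alpha=1/2$ and $x=0$, without the case hypothesis. This proves the formula for $V_3^{\rm sym}$.

**Case 2: $Kqu\le C$.** We show $g\le\gamma_a$, and may assume $g\ge1/3$. Put $\lambda=(K-\frac12)/q<2.71$ and $u'=u-\lambda s_1$. Taking $\alpha=q$ and $x=\min\{1,s_2/2\}$ in (12) gives
$$g\le f(s_2)-qu's_2. \tag{14}$$

Let $\xi=(1-(u+s_1)/2)_+$. By (11), $\xi^2+qws_1\le2/3$. The case hypothesis gives $qw=C+1-qu\ge2+1/K>2.41$.

We also have $qw\ge2+1.41\xi$. For $\xi>0$, this follows from $u\le2-2\xi$, $C\ge1+\sqrt2$ and $2q\le\sqrt2$. Therefore
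$$(1+\lambda)\xi+\tfrac14(1+\lambda)^2s_1\le3.71\xi+1.43\big(\tfrac23-\xi^2\big)\le1.88+1.41\xi<qw.$$
The difference $f(u+s_1)-f(u')$ is at most $s_1$ times the left side. Thus (11) yields
$$g\le f(u')-\bar qus_2\le f(u')-\bar qu's_2. \tag{15}$$
In particular $f(u')>0$, so $u'>0$. Take $d_1=\min\{u',2\}$ and $d_2=\min\{s_2,2\}$. By (14) and (15), both expressions in (3) are at least $g$. Hence $g\le\gamma_a$.

**The transition.** The function $\gamma_s$ increases with $K$ and is below $0.1$ for $K\le2$. On $[2,1+\sqrt2]$, implicit differentiation gives
$$\frac{d\gamma_s}{dK}\ge\frac1{(K-1)^2(1+2\tau^2\rho_*)}>\frac13 .$$
The two expressions in (3) sum to at most $1-d_1d_2/2$, so every maximizer has $d_1d_2\le2/3$. Thus $\gamma_a$ is $\frac23$-Lipschitz in $q$, and $\frac2{27}$-Lipschitz in $K$ on this interval. It follows that $\gamma_s-\gamma_a$ is strictly increasing there.

At $K=1+\sqrt2$, we have $\gamma_s>0.36$. If both expressions in (3) were at least $0.36$, solving the two inequalities alternately would give
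$$d_1\ge0.4,\quad d_2\ge0.64,\quad d_1\ge0.52,\quad d_2\ge0.86,\quad d_1\ge0.6.$$
The second expression would then be at most $(1-0.6q)^2<0.34$, a contradiction. So $\gamma_a<\gamma_s$ at this endpoint, and there is exactly one crossing. ∎
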